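# Sparse Twins: How Many Principal Components Can Be Shown to Be Priced?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many population principal components (PCs) can be shown to enter the stochastic discount factor when the number of assets $N$ is proportional to the sample length $T$. Returns are i.i.d. Gaussian, the maximal Sharpe ratio is bounded, and the covariance spectrum, apart from a few factors, regularly fills an interval. Every such market has a *sparse twin* with the same covariance matrix, the same maximal Sharpe ratio, and at most $(1+o(1))\log T/(4\log R)$ priced PCs. The joint law of all rotation-invariant statistics is asymptotically the same in the two markets, in total variation. The number $R>1$ is a conformal invariant determined by the limiting spectrum and $N/T$. The constant is sharp: when risk premia are spread across the spectrum, an explicit test rejects every smaller multiple of $\log T$. The priced PCs of the twin need not be the top ones.

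## 1 Introduction

A long-standing question in asset pricing is whether a few sources of risk account for the cross-section of expected returns. The Arbitrage Pricing Theory of (Ross, 1976) suggests that they do, and (Kozak et al., 2018, 2020) find that a few principal components (PCs) approximate the stochastic discount factor (SDF) well. (Kelly et al., 2024) reach a different conclusion. Their universal portfolio shrinkage approximator (UPSA) retains every estimated PC and outperforms sparse alternatives out of sample.

That paper offers two explanations. Low-variance population PCs may carry risk premia, or low-variance sample PCs may be exposed to a few priced population PCs. This leaves open what the data can say about the true SDF. If all $N$ PCs are priced, how many can an econometrician show to be priced?

We answer this question for i.i.d. Gaussian returns with a bounded maximal Sharpe ratio. The evidence we allow is everything that is invariant to rotations of the asset space. It includes the sample eigenvalues, the Sharpe ratios of the sample PCs, and complete backtests of UPSA, Ridge and PC truncation. Other procedures are covered on average over the orientation of the eigenvectors, and hence in the minimax sense.

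Suppose that $N/T\to c\in(0,\infty)$ and that all but $o(\log T)$ eigenvalues fill an interval, as specified in Assumption 1. Our main result, Theorem 4, shows that the answer is asymptotically

$$K_*=\frac{\log T}{4\log R},$$

where $R>1$ is determined by $c$ and the limiting spectrum. Every such market is indistinguishable from a *sparse twin* in which at most $(1+\epsilon)K_*$ PCs earn a premium. The twin has the same covariance matrix and the same maximal Sharpe ratio. It exists even when every PC of the original market has the same Sharpe ratio, so that any $o(N)$ of them capture a vanishing share of the squared Sharpe ratio. Conversely, when premia are spread across the spectrum, an explicit test rejects $(1-\epsilon)K_*$ priced PCs.

Two further results cover other regimes. Theorem 1 constructs sparse approximations in finite samples, with explicit constants that depend on how the eigenvalues cluster. Theorem 5 treats $N/T\to\infty$ when the whole spectrum fills an interval. There, a fixed number $K$ of priced PCs can be rejected in a dense market if $N\ll T^{(2K+2)/(2K+1)}$, and cannot be rejected in any market if $N\gg T^{(2K+2)/(2K+1)}$.

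The conventional view has two parts: the priced PCs are *few*, and they are the *top* ones. Our results separate them. The coarse location of risk premia in the spectrum is identified (Corollary 7), so the second part can be refuted. The first cannot be refuted once "few" allows more than $K_*$.

The technical obstacle is that the likelihood of the invariant data is an integral over the orthogonal group. We avoid computing it. Instead, we write the score for the premium on one PC as a sum over self-avoiding paths through the other PCs. The sum is a polynomial in the variance of that PC, and it remains controlled throughout an explicit region of the complex plane. Outside this same region, the resolvent transform of the risk premia can be estimated at nearly the parametric rate. The two bounds meet at its boundary, which gives the sharp constant.

## 2 Literature Review

Three lines of research are closest to this paper.

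**Sparse and dense SDFs:** PC-sparse SDFs are estimated by (Kozak et al., 2018, 2020) and (Lettau and Pelger, 2020). Evidence for dense models appears in (Giannone et al., 2021), (Didisheim et al., 2023) and (Kelly et al., 2024). (Shanken, 1982) questions the testability of the APT because factor structures change when assets are repackaged. Our obstacle is statistical and arises with the covariance matrix held fixed. (Da et al., 2022) and (Didisheim et al., 2023) study limits on the performance of an investor who must learn. We study limits on inference about the structure of the SDF.

**Spectral shrinkage:** (Lecoiu et al., 2026) and (Stark et al., 2026) characterize optimal spectral filters in regression. (Lu et al., 2026) show that a Krylov space of logarithmic dimension approaches the risk of the best analytic filter. These results concern the risk of estimators, whereas we compare the laws of the data. Our estimator (9) is of the type developed by (Mestre, 2008); see (Hong et al., 2026) for recent work on related quadratic forms. The region (7) is familiar from the analysis of limiting spectra in (Silverstein and Choi, 1995) and (Biane, 1997). Its role as the boundary of what can be learned about the mean is, to our knowledge, new.

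**Moment matching and weak factors:** (Onatski et al., 2013) show that a spike in white noise cannot be detected consistently below the threshold of (Baik et al., 2005). (Kong and Valiant, 2017, 2018) estimate spectral moments by sums over paths with distinct indices. The second paper also proves lower bounds for explained variance, for worst-case covariances and polynomially fewer observations than dimensions. Moment matching likewise underlies recent work on quantum spectrum estimation (Fanizza et al., 2026; Bakshi et al., 2026). Our bounds hold at each given covariance matrix satisfying our assumptions, and reach the exact constant in the proportional regime.

The nearest conceptual precedent is in mixture models, where a logarithmic number of atoms can imitate a general mixing distribution (Polyanskiy and Wu, 2020). That argument uses independence across observations, which is lost when one passes to rotation invariants. Lower confidence bounds on the complexity of a model go back to (Donoho, 1988). The rate $R^{-2K}$ for rational approximation of Stieltjes transforms is due to (Gonchar, 1978); we prove the versions we need.

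## 3 Sparsity and Observational Equivalence

A *market* is a pair $(\mu,\Sigma)$ with $\mu\in\mathbb R^N$ and $\Sigma=\sum_j\lambda_ju_ju_j'$ positive definite. Excess returns $F_1,\dots,F_T$ are i.i.d. $N(\mu,\Sigma)$. The Sharpe ratio of PC $j$ is $\vartheta_j=u_j'\mu/\sqrt{\lambda_j}$, and we choose signs so that $\vartheta_j\ge0$. Write $\theta_j=\vartheta_j^2$. The maximal squared Sharpe ratio is $\theta=\sum_j\theta_j$. Define the *Sharpe profile* and its transform by

$$\nu=\sum_j\theta_j\delta_{\lambda_j},\qquad s_\nu(w)=\int\frac{\lambda}{\lambda-w}\,d\nu(\lambda)=\mu'(\Sigma-wI)^{-1}\mu. \tag{1}$$

Thus $s_\nu(-z)$ is the expected return of the population Ridge portfolio with penalty $z$.

**Definition 1 (Sparsity)** *The number of priced PCs, $K(\mu,\Sigma)$, is the number of atoms of $\nu$. A market is $K$-sparse if $K(\mu,\Sigma)\le K$.*

The tradable SDF is $1-\pi_*'F$ with $\pi_*=\Sigma^{-1}\mu/(1+\theta)$. A market is therefore $K$-sparse exactly when its SDF can be built from $K$ PCs.

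Let $X$ be the $T\times N$ matrix with rows $F_t'$, and let $G=XX'$. A statistic is *invariant* if it is unchanged when every $F_t$ is replaced by $OF_t$, for any orthogonal $O$.

**Definition 2 (Twins)** *For two markets with the same $\Sigma$, let*

$$d(\mu,\tilde\mu)=\sup_{0\le f\le1}\big|E_{\mu,\Sigma}[f(G)]-E_{\tilde\mu,\Sigma}[f(G)]\big|. \tag{2}$$

*Two sequences of markets are twins if $d(\mu,\tilde\mu)\to0$.*

**Lemma 1** *Every invariant statistic is a function of $G$. For any test $f(X)\in[0,1]$, invariant or not, and with $dO$ denoting Haar measure,*

$$\Big|\int E_{O\mu,O\Sigma O'}[f]\,dO-\int E_{O\tilde\mu,O\Sigma O'}[f]\,dO\Big|\le d(\mu,\tilde\mu).$$

Rotations preserve sparsity. If $(\tilde\mu,\Sigma)$ is $K$-sparse, a level-$\alpha$ test of $K$-sparsity thus has average power at most $\alpha+d(\mu,\tilde\mu)$ over the rotations of $(\mu,\Sigma)$. An invariant test obeys this bound at every rotation.

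Throughout, $V\ge1$ is a fixed constant, and tildes mark the quantities of a second market.

## 4 Sparse Twins

Our main tool shows that the sensitivity of any invariant test to the premium on a PC is nearly a polynomial in the variance of that PC.

**Lemma 2 (Polynomial Score)** *Fix a market, an integer $L\ge1$, a set $P$ of PCs, and weights $\alpha_j\ge0$, $j\in P$, with $\sum_j\alpha_j-L\max_j\alpha_j\ge1$. For $w\in\mathbb C$, put*

$$\rho(w)^2=\sum_{j\in P}\alpha_j^2\Big[(T+2L)\,|1-w/\lambda_j|^2+(2L+1)T\theta_j\Big]. \tag{3}$$

*For every measurable $f(G)\in[0,1]$, there are a polynomial $p$ of degree less than $L$ and numbers $e_l$ such that*

$$\frac{\partial E[f]}{\partial\vartheta_l}=-\lambda_l\vartheta_l\,p(\lambda_l)+e_l,\qquad l\notin P. \tag{4}$$

*Whenever $\rho(w)<1$, and for every set $\mathcal A$ of PCs disjoint from $P$,*

$$|p(w)|\le\frac{T\big(2\sum_{j\in P}\alpha_j^2/\lambda_j^2\big)^{1/2}}{1-\rho(w)^2},\qquad \sum_{l\in\mathcal A}e_l^2\le2(L+1)T\max_{l\in\mathcal A}\rho(\lambda_l)^{2L}. \tag{5}$$

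A first consequence needs no asymptotics.

**Theorem 1 (Finite Samples)** *Let $\theta\le V$ and $1\le L\le T$. Call a set of $M$ PCs a cluster if their variances are within a factor $1+\eta$ of each other and*

$$M\ge\max\{192\,T\eta^2,\ 14\sqrt{LTV}\}.$$

*Suppose that the PCs are partitioned into $J$ clusters and $k$ remaining PCs. Then there is a market $(\tilde\mu,\Sigma)$ with $\tilde\theta=\theta$ and*

$$K(\tilde\mu,\Sigma)\le k+2J(L+1),\qquad d(\mu,\tilde\mu)\le8J\sqrt{LTV}\,2^{-L/2}. \tag{6}$$

When $N$ is proportional to $T$, a cluster can have a fixed positive width. A bounded number of clusters then requires only $O(\log T)$ priced PCs. We next find the exact constant.

### 4.1 The Role of Complexity

Fix an interval $\Lambda=[a,b]$ with $0<a<b$.

**Assumption 1** *$N/T\to c\in(0,\infty)$. All but $o(\log T)$ eigenvalues of $\Sigma$ lie in $\Lambda$. Their empirical distribution converges weakly to a law $H$ with $dH\ge\kappa(x-a)(b-x)\,dx$ on $\Lambda$, for some $\kappa>0$. The largest distance from a point of $\Lambda$ to these eigenvalues is $o(T^{-1/2})$.*

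We call the eigenvalues in $\Lambda$ the *bulk* and the others *outliers*. Outliers may be pervasive factors with diverging variances. Define

$$\Phi(w)=c\int\frac{\lambda^2}{|\lambda-w|^2}\,dH(\lambda),\qquad\Omega=\{w\in\mathbb C:\Phi(w)>1\}. \tag{7}$$

The region $\Omega$ contains $\Lambda$ and grows with $c$. By Lemma 5 in the Appendix, there are a unique $R>1$ and a conformal map

$$\varphi:\ \Omega\setminus\Lambda\ \to\ \{1<|\zeta|<R\}$$

under which $\Lambda$ corresponds to the unit circle. The map extends slightly beyond $\partial\Omega$. The curves $\Gamma_r=\{|\varphi|=r\}$ are therefore defined for $1<r<R_1$, with some $R_1>R$.

The next theorem shows that invariant data are insensitive to the behavior of $s_\nu$ deep inside $\Omega$.

**Theorem 2 (Indistinguishability)** *Let Assumption 1 hold and $1<r<R$. There is a constant $C$ such that, for all large $T$, any two markets with covariance $\Sigma$, with $\theta,\tilde\theta\le V$, and with the same premia on the outliers satisfy*

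$$d(\mu,\tilde\mu)\le C\sqrt T\,\max_{\Gamma_r}|s_\nu-s_{\tilde\nu}|+1/T. \tag{8}$$

Outside $\Omega$, the transform can be estimated. Let $\bar F$ be the sample mean and $S$ the centered sample covariance matrix with divisor $n=T-1$. For $z$ in $\mathcal Z=\{\operatorname{Im}z\ge1/\log T,\ |z|\le\log T\}$, put $Q=(S-zI)^{-1}$ and

$$\hat\beta=1-n^{-1}\operatorname{tr}(SQ),\qquad\hat w(z)=z/\hat\beta,\qquad\hat s(z)=\hat\beta\,(1+\bar F'Q\bar F)-1. \tag{9}$$

Here $1-\hat\beta$ is the counterpart of the overfit of (Kelly et al., 2024) at the complex penalty $-z$.

Let $\delta_T=T^{-1/2}\exp(\sqrt{\log T})$. Let $\mathcal C$ be the set of positive measures $\tilde\nu$ on $(0,\infty)$, of mass at most $V$, such that $|s_{\tilde\nu}(\hat w(z))-\hat s(z)|\le\delta_T$ for all $z\in\mathcal Z$. This set is a function of $G$. Finally, let $\mathcal M$ be the class of all markets with $N\le VT$, $\operatorname{tr}\Sigma\le VT$ and $\theta\le V$.

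**Proposition 3**

*(i) $\mathbb P(\nu\in\mathcal C)\to1$, uniformly over $\mathcal M$.*

*(ii) Consider markets in $\mathcal M$ that satisfy Assumption 1, and let $R<r<R_1$. There is a constant $C_r$ such that, with probability tending to one, every $\tilde\nu\in\mathcal C$ satisfies $|s_{\tilde\nu}(w)-s_\nu(w)|\le3\delta_T$ at all $w\in\Gamma_r$ with $|\operatorname{Im}w|\ge C_r/\log T$.*

#### 4.1.1 The Sharp Threshold

**Definition 3 (Dense Markets)** *A sequence of markets is dense if, for some $\kappa>0$, we have $\nu(I)\ge\kappa\int_I(x-a)(b-x)\,dx$ for every interval $I\subset\Lambda$ of length at least $T^{-1/2}$.*

Let $\hat K$ be the smallest number of atoms of a finitely supported member of $\mathcal C$, with $\hat K=\infty$ if there is none.

**Theorem 4 (The Number of Detectably Priced PCs)** *Fix $\epsilon>0$. Under Assumption 1, put*

$$K_*=\frac{\log T}{4\log R}. \tag{10}$$

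*(i) Under Assumption 1, every sequence of markets with $\theta\le V$ has a twin $(\tilde\mu,\Sigma)$ with $\tilde\theta=\theta$ and $K(\tilde\mu,\Sigma)\le(1+\epsilon)K_*$ for large $T$. The convergence $d(\mu,\tilde\mu)\to0$ is uniform in $\mu$.*

*(ii) $\hat K$ is a valid lower confidence bound: $\mathbb P(\hat K\le K(\mu,\Sigma))\to1$ uniformly over $\mathcal M$, without Assumption 1.*

*(iii) For dense markets in $\mathcal M$ that satisfy Assumption 1, $\hat K/K_*\to1$ in probability.*

The test that rejects $K$-sparsity when $\hat K>K$ thus has vanishing size, and its power against these dense markets tends to one if $K\le(1-\epsilon)K_*$. If $K\ge(1+\epsilon)K_*$, no test has asymptotic average power above its level at any market covered by (i).

#### 4.1.2 Extreme Complexity

**Theorem 5** *Fix $K\ge1$ and let $N/T\to\infty$. Consider markets with $\theta\le V$ and all eigenvalues in $\Lambda$.*

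*(i) Suppose that $N^{2K+1}/T^{2K+2}\to\infty$ and that the largest distance from a point of $\Lambda$ to the spectrum is $o(T^{-1/2})$. Then every such sequence of markets has a $K$-sparse twin.*

*(ii) Suppose that $N^{2K+1}/T^{2K+2}\to0$. Then there is an invariant test of $K$-sparsity whose size tends to zero uniformly over this class and whose power against dense markets tends to one.*

In particular, under the conditions of (i), a single priced PC accounts for all invariant evidence once $N\gg T^{4/3}$.

### 4.2 Economic Interpretations of Twins

(Kelly et al., 2024) show that Ridge portfolios approximate every continuous shrinkage rule. Ridge portfolios are also universal in a statistical sense: given the spectrum, logarithmically many of their expected returns determine the law of the invariant data.

**Corollary 6** *In the setting of Theorem 2, there is a constant $C$ such that two markets are twins whenever $\mu'(\Sigma+zI)^{-1}\mu=\tilde\mu'(\Sigma+zI)^{-1}\tilde\mu$ for at least $C\log T$ distinct penalties $z\ge0$.*

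Twins nevertheless agree on where in the spectrum the Sharpe ratio is earned.

**Corollary 7** *If two sequences of markets in $\mathcal M$ satisfy Assumption 1 and are twins, then $\int h\,d(\nu-\tilde\nu)\to0$ for every continuous $h$ with compact support in $(0,\infty)$. In particular, a dense market has no such twin whose premia lie on the top $o(N)$ PCs.*

**Remark 8 (Stochastic Volatility)** Theorem 4(i) extends to $F_t=\mu+\sigma_t\Sigma^{1/2}\xi_t$, where the $\xi_t$ are i.i.d. standard normal and $\sigma$ is any independent positive process with $v^2=T^{-1}\sum_t\sigma_t^{-2}\le V$. Condition on $\sigma$, divide row $t$ by $\sigma_t$, and rotate the time coordinates. This expresses $G$ as a function of $\sigma$ and the Gram matrix of the market $(v\mu,\Sigma)$. Scaling multiplies $s_\nu-s_{\tilde\nu}$ by $v^2$, so (8), with $V^2$ in place of $V$, applies to the same twin.

## 5 Implications for Empirical Work

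The threshold has a closed form for the inverse-Wishart spectrum, $dH\propto x^{-2}\sqrt{(x-a)(b-x)}\,dx$:

$$K_*=\frac{\log T}{2\log\Big(1+\dfrac{4c\sqrt{ab}}{(\sqrt b-\sqrt a)^2}\Big)}. \tag{11}$$

If the eigenvalues are the quantiles of $H$ and $\theta_j=\theta/N$ with fixed $\theta>0$, the market satisfies Assumption 1 and is dense. For $T=600$ and $b/a=100$, formula (11) gives about 27, 8 and 3 when $N=150$, $600$ and $3000$. These figures evaluate the leading term only and are not finite-sample guarantees. They illustrate that, for a fixed spectral shape, a larger cross-section lowers the number of PCs that can be shown to be priced.

Now let $T$ be the length of the whole sample. The out-of-sample returns of UPSA, its constrained version, Ridge, nonlinear covariance shrinkage and PC truncation are invariant, for every rolling window and number of retained PCs. Their joint law differs by at most $d(\mu,\tilde\mu)$ between a market and its twin.

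Under the assumptions of Theorem 4, gains from adding low-variance sample PCs therefore cannot establish that more than $(1+\epsilon)K_*$ population PCs are priced. Equally, a rule that retains all sample PCs and wins the backtest in a dense market also wins it in the sparse twin.

## 6 Conclusions

Consider Gaussian markets with a regular bulk spectrum, a bounded Sharpe ratio and $N$ proportional to $T$. Invariant evidence can establish that about $\log T/(4\log R)$ PCs are priced when premia are dense, and it can never establish more. Such evidence can reveal that low-variance PCs carry premia, but it cannot reveal whether logarithmically many or all of them do. A stronger conclusion requires information about the eigenvectors that singles out particular portfolios, such as restrictions from economic theory. We have not treated spectra with several bulk intervals, or non-Gaussian returns beyond Remark 8.

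## A Proofs

Positive constants $C$ and $\gamma$ may change from line to line. Let $\mathbf 1\in\mathbb R^T$ be the vector of ones. The PC return series are

$$X_j=Xu_j=\sqrt{\lambda_j}\,(\vartheta_j\mathbf 1+\varepsilon_j),$$

with independent $\varepsilon_j\sim N(0,I_T)$, and $G=\sum_jX_jX_j'$.

**Proof of Lemma 1.** Two $T\times N$ matrices with the same Gram matrix differ by an orthogonal right factor. This proves the first claim. For the second, apply (2) to the invariant test $\int f(XO')\,dO$. □

**Proof of Lemma 2.**

*Step 1: An identity for one PC.* For a positive definite $T\times T$ matrix $\Theta$, let $E_\Theta$ denote expectation under the law tilted by $e^{-\operatorname{tr}(\Theta G)/2}$. Since $\operatorname{tr}(\Theta G)=\sum_jX_j'\Theta X_j$, the $\varepsilon_j$ remain independent. Put $\Psi(w)=(I+w\Theta)^{-1}\Theta$ for $w>0$, and, for $w\in\mathbb C$,

$$A_j=I-\varepsilon_j\varepsilon_j',\qquad D_j(w)=(1-w/\lambda_j)A_j-\vartheta_j\varepsilon_j\mathbf 1'.$$

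Gaussian integration by parts gives

$$E_\Theta[\varepsilon_j]=-\sqrt{\lambda_j}\,\Theta E_\Theta[X_j],\qquad E_\Theta[A_j]=\sqrt{\lambda_j}\,E_\Theta[\varepsilon_jX_j']\,\Theta.$$

Solving the first equation yields

$$E_\Theta[\varepsilon_j]=-\lambda_j\vartheta_j\Psi(\lambda_j)\mathbf 1. \tag{12}$$

Next, $I-D_j(w)=\lambda_j^{-1/2}\varepsilon_jX_j'+wA_j/\lambda_j$. By the second equation, $I-E_\Theta[D_j(w)]=\lambda_j^{-1/2}E_\Theta[\varepsilon_jX_j'](I+w\Theta)$. Multiplying on the right by $\Psi(w)$, we obtain, for every $j$ and $w>0$,

$$\Psi(w)=\lambda_j^{-1}E_\Theta[A_j]+E_\Theta[D_j(w)]\,\Psi(w). \tag{13}$$

*Step 2: Iteration over distinct PCs.* Draw $j_1,\dots,j_L$ from $P$ without replacement, each with probability proportional to $\alpha_j$. The remaining weight is always at least one, so an initial segment $(j_1,\dots,j_k)$ has probability at most $\alpha_{j_1}\cdots\alpha_{j_k}$. With $\operatorname{avg}$ denoting the average over this draw, define

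$$Y(w)=\operatorname{avg}\sum_{k=1}^L\lambda_{j_k}^{-1}\,\mathbf 1'D_{j_1}(w)\cdots D_{j_{k-1}}(w)A_{j_k}\mathbf 1,\qquad v(w)=\operatorname{avg}\ \mathbf 1'D_{j_1}(w)\cdots D_{j_L}(w).$$

Iterating (13) and using independence gives

$$\mathbf 1'\Psi(w)\mathbf 1=E_\Theta[Y(w)]+E_\Theta[v(w)]\,\Psi(w)\mathbf 1.$$

Take $w=\lambda_l$ with $l\notin P$, multiply by $-\lambda_l\vartheta_l$, and use (12):

$$E_\Theta[\mathbf 1'\varepsilon_l]=E_\Theta\big[-\lambda_l\vartheta_lY(\lambda_l)+v(\lambda_l)\varepsilon_l\big].$$

This holds for every $\Theta$. By uniqueness of Laplace transforms, the two random variables have the same conditional expectation given $G$. The first is the full-data score for $\vartheta_l$. Hence (4) holds with $p(w)=E[fY(w)]$ and $e_l=E[f\,v(\lambda_l)\varepsilon_l]$.

*Step 3: Second moments.* Expand each $D_j$ into its two terms. This writes $Y(w)=\sum_\omega c_\omega\Pi_\omega$ in terms of the words of Lemma 3. Their covariances are nonnegative, so

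$$E|Y(w)|^2\le\sum_\omega|c_\omega|^2\sum_{\omega'}E[\Pi_\omega\Pi_{\omega'}].$$

The number $|c_\omega|^2$ is at most a product with one factor per letter. The factor is $\alpha_j^2/\lambda_j^2$ for the last letter, $\alpha_j^2|1-w/\lambda_j|^2$ for any other quadratic letter, and $\alpha_j^2\theta_j$ for a linear letter. Apply Lemma 3 and drop the restriction that indices be distinct:

$$E|Y(w)|^2\le2T^2\Big(\sum_{j\in P}\alpha_j^2/\lambda_j^2\Big)\sum_{k=1}^Lk\,\rho(w)^{2(k-1)}.$$

This proves the first bound in (5).

Let $A_0$ be an independent copy of $A_j$. Since $E[A_0\mathbf 1\mathbf 1'A_0]=TI+\mathbf 1\mathbf 1'$, the same calculation for words of length $L+1$ gives

$$T\,E\|v(w)\|^2\le E|v(w)A_0\mathbf 1|^2\le2(L+1)T^2\rho(w)^{2L}.$$

The variables $v(\lambda_l)\varepsilon_l$, $l\notin P$, are orthogonal, with second moments $E\|v(\lambda_l)\|^2$. Bessel's inequality gives the second bound. □

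**Interpolation.** Suppose that two markets with $\theta,\tilde\theta\le V$ differ only on a set $\mathcal A$ disjoint from $P$. Join them by $\vartheta_l(\tau)^2=(1-\tau)\theta_l+\tau\tilde\theta_l$. Then

$$\dot\vartheta_l^2\le\frac{\theta_l}{4(1-\tau)}+\frac{\tilde\theta_l}{4\tau},\qquad\int_0^1\|\dot\vartheta\|\,d\tau\le\frac{\pi}{2}\sqrt V.$$

Let $p_\tau$ be the polynomial of Lemma 2 at $\tau$. If $\rho(\lambda_l)^2\le1/2$ on $\mathcal A$, integrating (4) gives

$$\big|E_{\tilde\mu}[f]-E_\mu[f]\big|\le\tfrac12\sup_\tau\Big|\int\lambda\,p_\tau(\lambda)\,d(\nu-\tilde\nu)\Big|+4\sqrt{LTV}\,2^{-L/2}. \tag{14}$$

**Proof of Theorem 1.** Split a cluster into parts $\mathcal A$ and $P$, each with at least $M/3$ elements, and take $\alpha_j=4/M$. Since $M\ge14L$, the weight condition holds. For $l\in\mathcal A$,

$$\rho(\lambda_l)^2\le\frac{48T\eta^2}{M}+\frac{48LTV}{M^2}\le\frac12.$$

By Carathéodory's theorem for cones, there are $\tilde\theta_l\ge0$, $l\in\mathcal A$, at most $L+1$ of them nonzero, with $\sum_{\mathcal A}\tilde\theta_l\lambda_l^i=\sum_{\mathcal A}\theta_l\lambda_l^i$ for $0\le i\le L$. This change preserves $\theta$. The first term in (14) vanishes because $\deg p_\tau<L$. Repeat with the two parts exchanged, and then in every cluster. The triangle inequality over these $2J$ steps gives (6). □

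**Proof of Theorem 2.** Add $T^{-10}$ to every bulk $\theta_l$ and $\tilde\theta_l$. This leaves $s_\nu-s_{\tilde\nu}$ unchanged and moves each law of $X$ by $O(T^{-4})$ in total variation. Along the interpolation we now have $\vartheta_l\ge T^{-5}$ on the bulk.

Fix $f$ and $\tau$, and put $g_l=-(\lambda_l\vartheta_l)^{-1}\partial E[f]/\partial\vartheta_l$. Then

$$\frac{d}{d\tau}E[f]=\frac12\sum_{l\in\text{bulk}}\lambda_l(\theta_l-\tilde\theta_l)\,g_l. \tag{15}$$

All estimates below are uniform in $f$, $\tau$, $l$ and the markets. Call a quantity *negligible* if it is $O(e^{-\gamma T^{1/4}})$. Let $L=\lceil\sqrt T\rceil$. For each point $a+2iT^{-1/2}\in\Lambda$, $i=0,1,\dots$, choose a nearest bulk eigenvalue. We call these $O(\sqrt T)$ eigenvalues the *grid*. They are $T^{-1/2}$-separated for large $T$.

*Step 1: Local polynomials.* Fix $w_0\in\Omega$. By monotone convergence, there is $\delta>0$ such that the function $u(\lambda)=(|1-w_0/\lambda|^2+\delta)^{-1}$ satisfies $I_0=c\int u\,dH>1$. Let $P$ be the bulk with the grid and at most one further index removed, and put

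$$\alpha_j=\frac{u(\lambda_j)}{\sum_{i\in P}u(\lambda_i)-L\max_\Lambda u}.$$

These weights are admissible and of order $1/T$. The terms of (3) that contain $\theta_j$ sum to $O(L/T)$. Hence, locally uniformly in $w$,

$$\rho(w)^2\to\rho_\infty(w)^2=cI_0^{-2}\int u(\lambda)^2\,|1-w/\lambda|^2\,dH(\lambda),$$

and $\rho_\infty(w_0)^2\le1/I_0<1$.

Choose $q\in(1/I_0,1)$. The set $U=\{\rho_\infty^2<q\}$ is an open disk containing $w_0$. Its center is $\int u^2\lambda^{-1}dH/\int u^2\lambda^{-2}dH\in(a,b)$.

Let $p_U$ be the polynomial of Lemma 2 when only the grid is removed, and let $p_{U,l}$ be the one obtained when $l$ is removed as well. By (4) and (5), both are $O(\sqrt T)$ on $U$. Both equal $g_i+O(e^{-\gamma\sqrt T})$ at each grid point $\lambda_i\in U$. If $\lambda_l\in U$, then also $p_{U,l}(\lambda_l)=g_l+O(e^{-\gamma\sqrt T})$.

*Step 2: Consistency.* By Lemma 4, $p_U-p_{U,l}$ is negligible on compact subsets of $U$. Thus $p_U(\lambda_l)-g_l$ is negligible for all bulk eigenvalues in such a subset.

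Suppose that two of these disks, $U$ and $U'$, intersect. Their real diameters and $(a,b)$ are pairwise intersecting open intervals, so all three share an interval. By Lemma 4 again, $p_U-p_{U'}$ is negligible on compact subsets of $U\cap U'$.

*Step 3: Gluing.* The closed region bounded by $\Gamma_r$ is a compact subset of $\Omega$. Cover it by finitely many disks $U_i$. Take smooth functions $\psi_i$, compactly supported in $U_i$, that sum to one near this region, and put $p=\sum_i\psi_ip_{U_i}$. Then $|p|\le C\sqrt T$, and $p(\lambda_l)-g_l$ is negligible on the bulk. Moreover,

$$\bar\partial p=\sum_{i,k}\psi_k\,(p_{U_i}-p_{U_k})\,\bar\partial\psi_i$$

is negligible on the region. The Cauchy–Pompeiu formula gives

$$g_l=\frac1{2\pi i}\oint_{\Gamma_r}\frac{p(w)}{w-\lambda_l}\,dw+\text{negligible}.$$

Substituting into (15),

$$\frac{d}{d\tau}E[f]=-\frac1{4\pi i}\oint_{\Gamma_r}p\,(s_\nu-s_{\tilde\nu})\,dw+\text{negligible}.$$

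Integration over $\tau$ proves (8). □

**Proof of Proposition 3.** We use integration by parts and the Gaussian Poincaré inequality, as in (Pastur and Shcherbina, 2011). Work on the larger region $\{\operatorname{Im}z\ge1/(2\log T),\ |z|\le2\log T\}$. Write $x\approx y$ if $E|x-y|^2\le T^{-1}(\log T)^C$, uniformly on this region and over $\mathcal M$. For holomorphic functions of $z$, the mean value inequality gives a bound of the same form for $E\sup_{\mathcal Z}|x-y|^2$.

*Step 1: Preliminary bounds.* Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W=Z'Z/n$ and $Z$ is an $n\times N$ standard Gaussian matrix independent of $\bar F$. Let $\Xi=\|\Sigma^{1/2}(S+I)^{-1}\Sigma^{1/2}\|$.

In the eigenbasis of $\Sigma$, let block 1 contain the eigenvalues above $8V$, of which there are at most $T/8$. Let block 2 contain the rest. The singular values of an $n\times k$ Gaussian matrix lie in $[\sqrt n-\sqrt k-t,\sqrt n+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So, outside an event of probability $Ce^{-\gamma T}$, we have $\sigma_{\min}(Z_1)\ge\sqrt n/4$ and $\|Z\|\le C\sqrt n$. In that case, for every vector $y$,

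$$\|\Sigma_1^{1/2}y_1\|\le4\|S^{1/2}y\|+C\|y\|,\qquad\|\Sigma_2^{1/2}y_2\|\le C\|y\|,$$

and hence $\Xi\le C$. Since always $\Xi\le VT$, every moment of $\Xi$ is bounded. So is every moment of $\|W\|$. Also, $\|\Sigma^{1/2}Q^k\Sigma^{1/2}\|\le\Xi(\log T)^C$ for $k=1,2$.

We have $\hat\beta=-z\hat m$ with $\hat m=n^{-1}\operatorname{tr}(Z\Sigma Z'/n-zI)^{-1}$. Here $|\hat m|\le1/\operatorname{Im}z$, and Jensen's inequality gives

$$\operatorname{Im}E[\hat m]\ge\operatorname{Im}z\,(\operatorname{tr}\Sigma/n+|z|)^{-2}.$$

Put $\beta=E[\hat\beta]$ and $w=w(z)=z/\beta=-1/E[\hat m]$. Then $\operatorname{Im}w>0$, and $|\beta|^{\pm1}$, $|w|$ and $1/\operatorname{Im}w$ are at most $(\log T)^C$. We will also use

$$\frac{\lambda}{|\lambda-w|}\le\frac{|w|}{|\operatorname{Im}w|},\qquad\lambda>0. \tag{16}$$

*Step 2: Proof of (i).* Let $\tilde Q=\Sigma^{1/2}Q\Sigma^{1/2}=(W-z\Sigma^{-1})^{-1}$. For unit vectors $x,y$, the gradients in $Z$ satisfy

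$$\|\nabla(x'\tilde Qy)\|\le2n^{-1/2}\|W\|^{1/2}\|\tilde Q\|^2,\qquad\|\nabla\hat\beta\|\le2|z|\,n^{-3/2}N^{1/2}\|W\|^{1/2}\|\Sigma^{1/2}Q^2\Sigma^{1/2}\|.$$

The Poincaré inequality gives $x'\tilde Qy\approx x'E[\tilde Q]y$ and $\hat\beta\approx\beta$. Integration by parts gives

$$E[W\tilde Q]=E[\hat\beta\tilde Q]-n^{-1}E[\tilde QW\tilde Q]. \tag{17}$$

Since $W\tilde Q=I+z\Sigma^{-1}\tilde Q$, the matrix $(\beta I-z\Sigma^{-1})E[\tilde Q]-I$ has norm at most $T^{-1/2}(\log T)^C$. By (16),

$$\beta\,x'\tilde Qy\approx x'\Sigma(\Sigma-wI)^{-1}y.$$

Taking $n^{-1}\operatorname{tr}$ in (17) now yields

$$1-\beta\approx\beta\,n^{-1}\operatorname{tr}\tilde Q\approx n^{-1}\sum_j\frac{\lambda_j}{\lambda_j-w}. \tag{18}$$

Conditionally on $S$, the variable $\bar F'Q\bar F$ has mean $\mu'Q\mu+T^{-1}\operatorname{tr}\tilde Q$ and variance $O(\|\tilde Q\|^2/T)$. Therefore

$$\beta\,\bar F'Q\bar F\approx s_\nu(w)+1-\beta.$$

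Pass to suprema over $\mathcal Z$. Using Step 1 and $|s_\nu'(w)|\le V|w|/(\operatorname{Im}w)^2$, replace $(\beta,w)$ by $(\hat\beta,\hat w)$. Uniformly over $\mathcal M$, this gives

$$\sup_{\mathcal Z}\big(|\hat w-w|+|\hat s-s_\nu(\hat w)|\big)=O_{\mathbb P}\big(T^{-1/2}(\log T)^C\big). \tag{19}$$

Part (i) follows.

*Step 3: Proof of (ii).* Define

$$z_T(y)=y\Big(1-n^{-1}\sum_j\frac{\lambda_j}{\lambda_j-y}\Big),\qquad\Phi_T(y)=n^{-1}\sum_j\frac{\lambda_j^2}{|\lambda_j-y|^2}.$$

Direct calculation and the Cauchy–Schwarz inequality give

$$\operatorname{Im}z_T(y)=(1-\Phi_T(y))\operatorname{Im}y,\qquad|z_T(y)-z_T(y_0)|\ge\Big(1-\sqrt{\Phi_T(y)\Phi_T(y_0)}\Big)|y-y_0|. \tag{20}$$

Let $w_0\in\Gamma_r$ with $\operatorname{Im}w_0\ge C_r/\log T$, where $C_r\ge1$. We have $\max_{\Gamma_r}\Phi<1$, and by (16) the outliers contribute $o(1)$ to $\Phi_T(w_0)$ and $z_T(w_0)$. Thus $\Phi_T(w_0)\le1-\gamma$. For $C_r=1/\gamma$, the point $z=z_T(w_0)$ lies in $\mathcal Z$.

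By (18), $|z_T(w(z))-z|\le T^{-1/2}(\log T)^C$. The first relation in (20) then gives $\Phi_T(w(z))<1$, and the second gives $|w(z)-w_0|\le T^{-1/2}(\log T)^C$.

On the event $\nu\in\mathcal C$, every $\tilde\nu\in\mathcal C$ satisfies $|s_{\tilde\nu}-s_\nu|\le2\delta_T$ at $\hat w(z)$. By (19), moving from $\hat w(z)$ to $w_0$ costs $o_{\mathbb P}(\delta_T)$, uniformly. Conjugation handles the lower half-plane. □

**Proof of Theorem 4.** We use the notation of Lemma 5.

*Part (i).* Let $K=\lfloor(1+\epsilon/2)K_*\rfloor$. Choose $r<r'<R$ with $(1+\epsilon/2)\log r>\log R$. Keep the premia on the outliers. We may assume that $\nu|_\Lambda$ has more than $K$ atoms.

Let $\chi$ be the Riemann map of $\Omega_r$. For $1\le i\le2K$, put $x_i=x(\pi i/K)$, and define

$$B=\prod_{i=1}^{2K}b_{x_i},\qquad q(\xi)=\prod_{i=1}^{2K}\big(1-\chi(x_i)\xi\big).$$

The polynomial $q$ is positive on $(-1,1)$. Its degree is at most $2K-1$, because $\chi(x_{2K})=0$.

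We claim that

$$\max_\Lambda|B|\le r^{-2K+o(K)}. \tag{21}$$

Since $|b_y(\lambda)|=|b_\lambda(y)|$, the quantity $(2K)^{-1}\log|B(\lambda)|$ is a Riemann sum for the integral in (23). Take maximizers $\lambda_K$, pass to a convergent subsequence, and truncate the logarithm from below so that the integrand is jointly continuous. Letting $K\to\infty$ and then removing the truncation bounds the upper limit by $-\log r$. This proves (21).

Push $\nu|_\Lambda$ forward by $\chi$ and divide it by $q$. Take its $K$-point Gauss quadrature, multiply by $q$, and pull back. The result is a positive measure $\nu_K$ on $\Lambda$ with $K$ atoms. It has the same integral as $\nu|_\Lambda$ against $(p/q)\circ\chi$ for every polynomial $p$ of degree at most $2K-1$. Taking $p=q$ shows that the masses agree.

For $w\in\Gamma_{r'}$, the function $h(\lambda)=\lambda/(\lambda-w)$ is holomorphic and uniformly bounded near $\overline{\Omega_r}$. Let $p$ interpolate $q\cdot(h\circ\chi^{-1})$ at the points $\chi(x_i)$, with multiplicity. Since $|B|=1$ on $\Gamma_r$, Hermite's remainder formula gives $|h-(p/q)\circ\chi|\le C|B|$ on $\Lambda$. Hence

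$$\max_{\Gamma_{r'}}|s_{\nu|_\Lambda}-s_{\nu_K}|\le Cr^{-2K+o(K)}=o(T^{-1/2}).$$

Move each atom of $\nu_K$ to a nearest bulk eigenvalue. This preserves the mass and changes the transform on $\Gamma_{r'}$ by $o(T^{-1/2})$. Together with the outliers, the result is the Sharpe profile of a market $(\tilde\mu,\Sigma)$ with at most $K+o(\log T)$ priced PCs. Theorem 2 gives $d(\mu,\tilde\mu)\to0$, uniformly in $\mu$.

*Part (ii).* If $\nu\in\mathcal C$, then $\hat K\le K(\mu,\Sigma)$. Apply Proposition 3(i).

*Part (iii).* The twin from (i) belongs to $\mathcal M$, and $\hat K$ is a function of $G$. Applying (ii) to the twin gives $\mathbb P(\hat K\le(1+\epsilon)K_*)\to1$.

For the lower bound, fix $r\in(R,R_1)$ and work on the event of Proposition 3(ii). Let $\tilde\nu\in\mathcal C$ be supported on $K$ points. Let $B$ be the product of the factors $b_y$ over its atoms $y\in\Omega_r$. Let $x_-<x_+$ be the real points of $\Gamma_r$, put $m=\lceil\log T/\log\log T\rceil$, and define

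$$h(w)=B(w)^2\big[(w-x_-)(x_+-w)\big]^m.$$

This function is nonnegative on $[x_-,x_+]$ and vanishes at all atoms of $\tilde\nu$ there. By Cauchy's formula,

$$\gamma^m\int_\Lambda B^2\,d\nu\le\int_{[x_-,x_+]}\lambda h(\lambda)\,d\nu=-\frac1{2\pi i}\oint_{\Gamma_r}h\,(s_\nu-s_{\tilde\nu})\,dw. \tag{22}$$

On $\Gamma_r$ we have $|h(w)|\le(C|\operatorname{Im}w|)^m$. Where $|\operatorname{Im}w|\ge C_r/\log T$, the integrand is at most $C^m\delta_T$ in modulus. Elsewhere it is at most $C^m(\log T)^{1-m}=T^{-1+o(1)}$, by (16). Since $m=o(\log T)$, (22) gives

$$\int_\Lambda B^2\,d\nu\le T^{-1/2+o(1)}.$$

On the other hand, $|B|\le1$ on $\Omega_r$, so $|B'|\le C$ on $\Lambda$ for every $K$. Partition $\Lambda$ into intervals with lengths between $T^{-1/2}$ and $2T^{-1/2}$. With $g(x)=\kappa(x-a)(b-x)$, Definition 3 gives

$$\int_\Lambda B^2\,d\nu\ge\int_\Lambda B^2g\,dx-CT^{-1/2}.$$

By Jensen's inequality and (23),

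$$\int_\Lambda B^2g\,dx=\frac12\int_0^{2\pi}B(x(u))^2\,g(x(u))\,|x'(u)|\,du\ge\gamma\,r^{-2K}.$$

Here $\log(g(x(u))|x'(u)|)$ is integrable because $g(x(u))x'(u)$ is analytic and not identically zero. Combining the last three displays gives $K\ge(1-o(1))\log T/(4\log r)$. Let $r\downarrow R$. □

**Proof of Theorem 5.**

*Part (i).* Take $L=\lceil2\log_2T\rceil$. For large $T$, all the PCs form one cluster. By Theorem 1 and its proof, we may assume that at most $2L+2$ of the $\theta_j$ are nonzero.

If $\nu$ has more than $K$ atoms, let $\lambda\,d\nu_K$ be the $K$-point Gauss quadrature of $\lambda\,d\nu$. Obtain $\lambda\,d\tilde\nu$ by moving its atoms to the nearest eigenvalues. Then $\tilde\theta\le bV/a$.

Let $P$ consist of the PCs unpriced in both markets, and take $\alpha_j=4/N$. For a small $\gamma>0$, we have $\rho(w)^2\le1/2$ on the disk $|w|\le\gamma\sqrt{N/T}$, whose radius diverges. By (5), $|p_\tau|\le CT/\sqrt N$ on this disk.

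Cauchy's estimates show that, on $\Lambda$, the polynomial $p_\tau$ is within $C(T/\sqrt N)(T/N)^K$ of a polynomial of degree $2K-1$, and that $|p_\tau'|\le CT/\sqrt N$. The quadrature is exact in degree $2K-1$. Thus (14), with $bV/a$ in place of $V$, gives

$$d(\mu,\tilde\mu)\le C\big(T^{2K+2}/N^{2K+1}\big)^{1/2}+o(1).$$

*Part (ii).* We use a sample-split version of the moment estimators of (Kong and Valiant, 2018). Form $2K+2$ disjoint blocks of $\lfloor T/(2K+2)\rfloor$ observations. Compute means $\bar F_1,\bar F_2$ from two of them and unbiased sample covariances $S_1,\dots,S_{2K}$ from the rest. For $0\le k\le2K$, the statistic $\bar F_1'S_1\cdots S_k\bar F_2$ is unbiased for $\mu'\Sigma^k\mu$. For unit vectors $x,y$,

$$E\|\bar F_i\|^2+E\|S_jx\|^2\le CN/T,\qquad\operatorname{Var}(x'\bar F_i)+\operatorname{Var}(x'S_jy)\le C/T.$$

By the Efron–Stein inequality over blocks, the variance of the statistic is at most $C(N/T)^{k+1}/T\to0$.

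Hence $\det(\mu'\Sigma^{i+j}\mu)_{i,j=0}^K$ is estimated consistently, uniformly over the class. It is zero in a $K$-sparse market. It is bounded away from zero along dense markets, because every weak limit of $\nu$ has infinite support. Reject when the estimate exceeds $(N^{2K+1}/T^{2K+2})^{1/4}$. □

**Proof of Corollary 6.** Choose $1<r_0<r<R$ with $\overline{\Omega_{r_0}}$ in the open right half-plane. The function $s_\nu-s_{\tilde\nu}$ is holomorphic and uniformly bounded on the exterior of $\Gamma_{r_0}$, a simply connected domain of the Riemann sphere. If it has $k$ zeros in the compact subset $[-\infty,0]$, the Schwarz lemma bounds it by $Cq^k$ on $\Gamma_r$, with a fixed $q<1$. Apply (8). □

**Proof of Corollary 7.** By Proposition 3(i) and $d(\mu,\tilde\mu)\to0$, the event $\tilde\nu\in\mathcal C$ has probability tending to one in the first market. By Proposition 3(ii), $s_\nu-s_{\tilde\nu}\to0$ at the nonreal points of $\Gamma_r$. Take subsequential weak limits of $\nu$ and $\tilde\nu$ on $[0,\infty]$. Their transforms agree by the identity theorem, so the limits agree on $(0,\infty)$ by Stieltjes inversion. The last claim follows because the top $o(N)$ variances are at least $b-o(1)$. □

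**Proof of (11).** Write $w=(a+b)/2+\sigma(\zeta+1/\zeta)$, with $\sigma=(b-a)/4$ and $|\zeta|>1$. The measure $\lambda^2dH$ is proportional to the semicircle law on $\Lambda$, whose Cauchy transform is $1/(\sigma\zeta)$. Taking imaginary parts shows that $\Phi(w)$ is proportional to $1/(|\zeta|^2-1)$.

At $w=0$ we have $\Phi=c$ and $|\zeta|=\zeta_0=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. Thus $\Omega\setminus\Lambda$ corresponds to $1<|\zeta|^2<1+c(\zeta_0^2-1)$. This gives $R^2=1+c(\zeta_0^2-1)$, and (11) follows. □

### A.1 Auxiliary Lemmas

A *word* $\omega$ of length $k$ is a sequence of $k$ letters with distinct indices $j$. Each letter is either *quadratic*, standing for $A_j$, or *linear*, standing for $\varepsilon_j\mathbf 1'$. The last letter is quadratic. Let $\Pi_\omega=\mathbf 1'(\text{product of the letters})\mathbf 1$.

**Lemma 3 (Covariances of Words)** *We have $E[\Pi_\omega\Pi_{\omega'}]\ge0$. If $\omega$ has length $k$ and $s$ linear letters, then*

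$$\sum_{\omega'}E[\Pi_\omega\Pi_{\omega'}]\le2kT^2\,\big[(2k-1)T\big]^s\,(T+2k-2)^{k-1-s}.$$

**Proof.** Letters have mean zero, and the two types are uncorrelated. So only reorderings $\omega'$ of $\omega$ contribute. For time indices $t,u,t',u'$,

$$E[(A_j)_{tu}(A_j)_{t'u'}]=\delta_{tt'}\delta_{uu'}+\delta_{tu'}\delta_{ut'},\qquad E[(\varepsilon_j\mathbf 1')_{tu}(\varepsilon_j\mathbf 1')_{t'u'}]=\delta_{tt'}.$$

This proves nonnegativity.

Fix $\omega'$ and choose the straight or the crossed term for each quadratic letter. The two matrix products involve $2k+2$ time indices, on which the deltas impose $2k-s$ equalities. These form a multigraph of maximal degree two. If it has $\ell$ cycles, it has $2+s+\ell$ components and contributes $T^{2+s+\ell}$.

Give each letter a left and a right end. The word $\omega$ defines a perfect matching $\mathfrak m$ of the $2k$ ends by joining the right end of each letter to the left end of the next, cyclically. The word $\omega'$ defines a matching $\mathfrak m'$ in the same way, with the ends of crossed letters exchanged. Each $\mathfrak m'$ arises at most $2k$ times, because it determines $\omega'$ and the crossings once the starting end is given.

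Mark the $s+1$ edges of $\mathfrak m$ that leave the right end of a linear letter or of the last letter. Distinct cycles of the equality graph give distinct loops of $\mathfrak m\cup\mathfrak m'$ with no marked edge. Summing over all perfect matchings,

$$\sum_{\mathfrak m'}T^{\#\{\text{unmarked loops}\}}=\prod_{i=0}^{s}(1+2i)\prod_{i=s+1}^{k-1}(T+2i).$$

To see this, insert the edges of $\mathfrak m$ one at a time, marked edges first. When $i$ edges are present, the new edge either forms its own loop or is spliced into one of the $i$ edges of $\mathfrak m'$, in one of two directions. Its own loop has weight $1$ if it is marked and $T$ otherwise. Multiplying by $2kT^{2+s}$ proves the bound. □

**Lemma 4** *Let $U$ be a fixed bounded convex open set that contains a subinterval of $\Lambda$. Let $h_T$ be holomorphic on $U$, with $|h_T|\le T$. If $h_T=O(e^{-\gamma\sqrt T})$ at the grid points in $U$, then $h_T$ is negligible on each compact subset of $U$.*

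**Proof.** Choose $k=\lceil T^{1/4}\rceil$ grid points in a fixed compact subinterval of $U\cap\Lambda$. They are $T^{-1/2}$-separated. So the Lagrange interpolant $\ell$ of $h_T$ at these points is at most $Ck(C\sqrt T)^ke^{-\gamma\sqrt T}$ on $U$, which is negligible.

The function $h_T-\ell$ is bounded by $2T$ and has $k$ zeros in a fixed compact set. Map $U$ to the unit disk and divide by the corresponding Blaschke factors. This gives $|h_T-\ell|\le2Tq^k$ on any given compact subset, with $q<1$. □

**Lemma 5 (Geometry)** *Under Assumption 1, the following hold.*

*(a) The map $\varphi$ of Section 4.1 exists, extends conformally across $\partial\Omega$, and can be chosen to commute with conjugation. Each $\Gamma_r$ is an analytic Jordan curve that meets the real axis at two points, perpendicularly. The function $x(u)=\varphi^{-1}(e^{iu})$ is real analytic and traverses $\Lambda$ twice as $u$ runs over $[0,2\pi]$.*

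*(b) Let $\Omega_r$ be the interior of $\Gamma_r$. Let $\chi$ map it conformally onto the unit disk, with $\chi(x(0))=0$ and $\chi'(x(0))>0$. For real $y\in\Omega_r$, put $b_y=(\chi-\chi(y))/(1-\chi(y)\chi)$. Then*

$$\frac1{2\pi}\int_0^{2\pi}\log|b_y(x(u))|\,du\ge-\log r,\quad\text{with equality for }y\in\Lambda. \tag{23}$$

**Proof.** (a) The function $\Phi$ is lower semicontinuous and vanishes at infinity. It equals $+\infty$ on $\Lambda$ by the lower bound on $H$, and it is real analytic elsewhere. Its derivative in $|\operatorname{Im}w|$ is negative off the real axis. Its derivative along $\mathbb R\setminus\Lambda$, in the direction away from $\Lambda$, is also negative.

Hence $\Omega$ is a symmetric neighborhood of $\Lambda$ bounded by the analytic Jordan curve $\{\Phi=1\}$. The domain $\Omega\setminus\Lambda$ is doubly connected with nondegenerate boundary components, so it is conformally equivalent to a unique annulus $\{1<|\zeta|<R\}$. The remaining claims follow from symmetry, boundary correspondence, and Schwarz reflection of $\varphi^{-1}$ in the two circles.

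(b) By symmetry, $\chi$ and $b_y$ are real on the real axis. The function $b_y\circ\varphi^{-1}$ is holomorphic near $\{1\le|\zeta|\le r\}$. It has modulus one and winding number one on $|\zeta|=r$. In the open annulus it has no zero if $y\in\Lambda$, and one simple zero otherwise.

The mean of its log modulus over $|\zeta|=t$ is continuous in $t$. Its slope in $\log t$ equals the winding number on that circle. This slope is always $0$ or $1$, and it is always $1$ when $y\in\Lambda$. Integrating from $1$ to $r$ gives (23). □
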